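# Distribution-free active learning of halfspaces from graded labels with arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of halfspaces in $\mathbb{R}^d$ under an arbitrary distribution of $B$-bit examples, with bounded (Massart) noise of any rate $\eta<\frac12$. With binary labels, the known efficient algorithms that reach error $\epsilon$ from $\operatorname{polylog}(1/\epsilon)$ labels assume log-concavity or a similar condition. Without such a condition, $\Omega(1/\epsilon)$ labels are necessary and small error is cryptographically hard.

We show that both obstacles disappear when labels are *graded*: the clean label is $\sigma(u\cdot x)$ for an unknown strictly increasing function $\sigma$, and noise may replace it by any value. Our algorithm runs in polynomial time, queries each example at most once, and reaches error $\epsilon$ with $\frac{1}{(1-2\eta)^2}\operatorname{poly}\big(d,B,\ln\frac{1}{\epsilon(1-2\eta)}\big)$ labels. To our knowledge, it is also the first efficient distribution-free algorithm for single-index regression with an unknown link under bounded noise. Its sample complexity is optimal in $\epsilon$ and $\eta$ up to logarithmic factors. The guarantee extends to finite rating scales with polynomially many grades of comparable mass, and we show that polynomially many are needed unless the binary problem is easy.

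## 1 Introduction

An algorithm for learning halfspaces should run in polynomial time, tolerate label noise, and use few labels. All three goals can be met when the examples come from a well-behaved distribution. This paper asks what can be done when nothing is assumed about the distribution.

**Noise-tolerant learning.** Under bounded noise [20], the label of each example $x$ is corrupted with an unknown probability $\eta(x)\le\eta<\frac12$. For arbitrary distributions, error $\eta+\epsilon$ is achievable in polynomial time [4, 7], but this can be far above the optimal error. Assuming subexponential hardness of Learning with Errors (LWE), no efficient algorithm gets below a constant multiple of $\eta$, even when the optimal error tends to zero [9].

**Label-efficient learning.** An active learner chooses which examples to have labeled, in the hope of using only $\operatorname{polylog}(1/\epsilon)$ labels. For arbitrary distributions, halfspaces in the plane already require $\Omega(1/\epsilon)$ labels, even without noise [6].

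**Graded labels.** A label often carries more than one bit. It may be a rating, a confidence score, or the reading of an uncalibrated sensor. Such a label orders the examples but has no meaningful scale. This is the monotone single-index model [15], in which the clean label is $\sigma(u\cdot x)$ for an unknown increasing link $\sigma$.

Our starting point is the work of Zhang, Shen and Awasthi [24]. Improving on [2], they learn homogeneous halfspaces efficiently for any $\eta<\frac12$, with label complexity polynomial in $\frac1{1-2\eta}$ and $\ln\frac1\epsilon$, provided that the distribution is isotropic log-concave. They ask for the optimal factor $\frac1{(1-2\eta)^2}$ and for broader classes of distributions. Zhang and Li [23] obtain that factor under density and tail conditions on low-dimensional projections. By the two barriers above, the distributional assumption cannot be dropped while labels remain binary.

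Kane, Lovett, Moran and Zhang [16] overcome the second barrier with noiseless comparison queries, and noiseless grades can simulate those. Hopkins et al. [14] allow noise that is independent across comparisons, so an example can be located by comparing it with many others. A corrupted grade, in contrast, spoils every comparison involving its example. This leads to our *first question*: does one noisy grade per queried example suffice for efficient learning with $\operatorname{polylog}(1/\epsilon)$ labels under every distribution?

The problem is of interest even if labels are free. Diakonikolas, Park and Tzamos [11] solve regression under bounded noise for two known links, the identity and the ReLU, under mild distributional conditions. The Isotron [15] handles an unknown Lipschitz link, but needs noise of conditional mean zero. This leads to our *second question*: can a single-index model with an unknown link be learned efficiently, to any accuracy, under bounded noise and an arbitrary distribution?

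### 1.1 Summary of our contributions

We answer both questions positively, for every $\eta<\frac12$ and every strictly increasing link. We assume no margin, no continuity of the link, and no bound on the size of the corruptions. The underlying result (Theorem 4) holds for a worst-case pool of $n$ points. With $\frac1{(1-2\eta)^2}\operatorname{poly}(d,B,\ln n)$ queries, the algorithm classifies all but a comparable number of the points, and with high probability it makes no mistake.

The results tolerate a small violation of the noise model, which covers rating scales and median regression. The polynomial in $d$ and $B$ has large degree, and we have not tried to optimize it. Tables 1 and 2 compare our results with earlier work, omitting factors logarithmic in $\frac1{1-2\eta}$ and in the confidence.

**Table 1.** Active learning of halfspaces.

| Work | Feedback | Distribution | Noise | Queries |
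|---|---|---|---|---|
| [24] | binary labels | isotropic log-concave | any $\eta<\frac12$ | $\tilde O\big(\frac{d}{(1-2\eta)^4}\ln\frac1\epsilon\big)$ |
| [23] | binary labels | well-behaved | any $\eta<\frac12$ | $\tilde O\big(\frac{d}{(1-2\eta)^2}\operatorname{polylog}\frac1\epsilon\big)$ |
| [16] | labels, comparisons | any, $B$ bits | none | $\operatorname{poly}(d,B,\ln\frac1\epsilon)$ |
| **This work** | graded labels | any, $B$ bits | any $\eta<\frac12$ | $\frac{1}{(1-2\eta)^2}\operatorname{poly}(d,B,\ln\frac1\epsilon)$ |

**Table 2.** Efficient single-index regression to arbitrary accuracy.

| Work | Link | Noise |
|---|---|---|
| [15] | unknown, nondecreasing, Lipschitz | conditional mean zero |
| [11] | known: identity or ReLU | bounded, any $\eta<\frac12$ |
| **This work** | unknown, strictly increasing | bounded, any $\eta<\frac12$ |

### 1.2 An overview of our techniques

Under an arbitrary distribution, the mistakes of a hypothesis can hide among the corrupted labels. We therefore never test individual examples.

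**1) Testing claims about deep points.** We sort the pool by a hypothesis $w$, cut it into blocks, and remove outliers from each block. We then shrink each resulting *piece* towards its centroid to get its *core*. Every halfspace containing a core point contains a noticeable share of the piece.

To test whether $u\cdot a\le u\cdot a'$ for points $a,a'$ of consecutive cores, we run a second online learner under the constraint $v\cdot(a-a')>0$. This plays the role of the halfspace constraint in the initialization of [24]. Here it forces every proposal $v$ to disagree with $w$ about the order of two large sets of examples.

**2) An update rule that eliminates the link.** The median grades of the two sets decide which hypothesis loses. Thresholding the grades at a median gives binary labels with bounded noise, relative to a halfspace with normal $u$ and an unknown offset. We apply the leaky Perceptron update of [24] to these labels, with weights chosen so that the offset cancels. The resulting vector separates the loser from $u$. Each learner can lose only polynomially often, so we end with a $w$ whose cores are all in the correct order.

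**3) From cores to whole pieces.** Ordered cores occupy non-overlapping intervals in direction $u$. The distance between two pieces is thus at least the total length of the cores between them. A determinant argument shows that most pieces are short compared with that total, in every direction at once. The unlabeled data reveal which pieces these are, and we classify a constant fraction of the pool without error. Repeating this gives the logarithmic dependence on $1/\epsilon$.

## 2 Preliminaries

**Active learning with graded labels.** The instance space is $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^B\}$, and $D$ is a distribution on $\mathcal X\times\mathbb R$. The learner draws examples $(x,y)\sim D$ and sees only $x$. A query reveals the grade $y$ of a drawn example, and asking again gives nothing new. Our algorithms only compare grades with each other and with known constants.

There is an unknown $u\in\mathbb R^d$ and an unknown strictly increasing $\sigma:\mathbb R\to\mathbb R$. Write
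$$f(x)=u\cdot x,\qquad m(x)=\sigma(f(x)),\qquad h^\star(x)=\operatorname{sign}(m(x)),$$
with $\operatorname{sign}(0)=1$. The target $h^\star$ is a halfspace, not necessarily homogeneous. The *error* of $h$ is $\Pr(h(x)\ne h^\star(x))$. It bounds the excess risk of $h$ over $h^\star$ in predicting $\operatorname{sign}(y)$.

**Noise.** For a cutoff $c\in\mathbb R$, let $W_c(x)=1$ if $y\le c<m(x)$ or $m(x)<c\le y$, and let $W_c(x)=0$ otherwise. Thus $W_c$ indicates that the grade fails to fall on the correct side of $c$. Put
$$\Delta_c(x)=\big(\mathbb E[W_c(x)\mid x]-\eta\big)_+ .$$

**Assumption 1.** For parameters $\eta\in[0,\frac12)$ and $\zeta\ge0$, we have $\mathbb E_x\,\Delta_c(x)\le\zeta$ for every $c\in\mathbb R$.

The first of the following cases is our main one.

(a) *Bounded noise.* If $\Pr(y\ne m(x)\mid x)\le\eta$ for all $x$, then $\zeta=0$. It is enough that $\Pr(y>m(x)\mid x)$ and $\Pr(y<m(x)\mid x)$ are each at most $\eta$, so most grades may be wrong.

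(b) *Rating scales.* Suppose (a) holds for a link $\sigma_0$ that is only nondecreasing, and every clean grade has probability at most $\kappa$. Then we may take $\zeta=\kappa$. Indeed, let $\sigma(t)=\sigma_0(t)+\iota e^t$. Since $\mathcal X$ is finite, for small $\iota>0$ the target is unchanged and each $\Delta_c$ vanishes outside a single clean grade.

(c) *Median regression.* Suppose $y=m(x)+\xi$, where $\Pr(\xi\ge t\mid x)$ and $\Pr(\xi\le-t\mid x)$ are at most $\frac12-\alpha t$ for $0<t\le t_0$. Take $\eta=\frac12-\alpha t$ for any such $t$. Then $\Delta_c(x)\le\alpha t\,\mathbf 1\{|m(x)-c|<t\}$, so we may take $\zeta=\alpha t\sup_c\Pr(|m(x)-c|<t)$.

**Pools.** A pool $X$ is an indexed multiset of $n\ge2$ points of $\mathcal X$ with independent grades $y(x)$. It satisfies Assumption 1 if the assumption holds for $x$ uniform on $X$. For $Z\subseteq X$, $\operatorname{med}(Z)$ is the $\lceil|Z|/2\rceil$-th smallest grade in $Z$. We set
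$$\gamma=\frac1{\lceil1/(1-2\eta)\rceil},\qquad \ell=\big\lceil\log_2\big(4^{B+1}(d+1)n^2\big)\big\rceil,\qquad \Lambda=2(d+1)^2\ell .$$
Then $\eta\le\frac12-\frac\gamma2$ and $\gamma\ge\frac{1-2\eta}2$.

**Outlier removal.** Call $Z$ *$\tau$-flat* if $\max_Zh^2\le\tau\sum_Zh^2$ for every affine function $h$. Since $\sum h^2\le\max|h|\sum|h|$, this implies
$$\max_Z|h|\le\tau\sum_Z|h|. \tag{1}$$
The next lemma is a form of the outlier removal of [3, 12]. It is proved in Appendix G.

**Lemma 1.** For $Z\subseteq X$ and rational $\tau\in(0,1]$, a deterministic polynomial-time procedure $\mathrm{Trim}(Z,\tau)$ deletes at most $\Lambda/\tau$ points and leaves a $\tau$-flat set.

**Online learning.** We use the standard online learner given by the ellipsoid method.

**Lemma 2** ([19]; see also [13, Theorem 3.2.1])**.** For all $d$ and $L$ there is a deterministic *learner* with the following behavior. It proposes vectors $w_1,w_2,\ldots\in\mathbb Z^d$. After each proposal it receives an answer $g_t\in\mathbb Z^d$ with $\|g_t\|_\infty\le2^L$ and $w_t\cdot g_t\le0$. It halts within total time $\operatorname{poly}(d,L)$. When it halts, no $u\in\mathbb R^d$ satisfies $u\cdot g_t>0$ for all $t$.

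Our answers are rational vectors, which we scale to integers by a positive factor. Lemma 14 shows that $L=O(B+\ln n)$ suffices. Let $J=\operatorname{poly}(d,B,\ln n)$ bound the number of possible bit lengths of $|w\cdot(x-x')|$, over all proposals $w$ and all $x,x'\in\mathcal X$. The bit length of $0$ is $0$.

## 3 Main Algorithm

Algorithm 1 works in phases. Each phase queries a random sample of the remaining pool, sorts the pool approximately, and classifies part of it. The parameters are
$$R=2\Lambda,\qquad k_0=(4R)^3\Lambda,\qquad k=16k_0,\qquad \lambda=\big\lceil(4d+14)\ln n+\ln\tfrac1\delta\big\rceil,$$
$$r=\frac{600\Lambda\lambda}{\gamma^2},\qquad \tau=\frac\Lambda r,\qquad N=32RkJ^2r,\qquad Q=\frac{\gamma}{96\tau},\qquad n_0=N+\frac{2N\zeta n}{Q}.$$
The algorithm aborts if a step is undefined. With high probability this does not happen.

**Algorithm 1** (Main algorithm). *Input:* a pool $X$ and parameters $\eta,\zeta,\delta$.

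1. Set $U\leftarrow X$.
2. While $|U|\ge n_0$:
   - Form $S$ by including each point of $U$ independently with probability $N/|U|$. Query the grades of $S$.
   - Compute $(P_1,\ldots,P_k)\leftarrow\mathrm{Sort}(U,S)$.
   - Classify points by $\mathrm{Infer}(P_1,\ldots,P_k,S)$.
   - Remove $S$ and the classified points from $U$.

**The sorting procedure.** Given $w$, sort $U$ by increasing $w\cdot x$, breaking ties by index. Take the first $k$ consecutive blocks of $b=\lfloor|U|/k\rfloor$ points each. The *pieces* $P_1,\ldots,P_k$ of $w$ are obtained by applying $\mathrm{Trim}(\cdot,R/b)$ to the blocks. Since $|U|\ge N$, we have $b\ge R$ and $b\ge|U|/(2k)$. By Lemma 1, $|P_i|\ge b/2$. The *core* of $P_i$ is
$$C_i=\Big\{\mu_i+\frac{x-\mu_i}{4R}:x\in P_i\Big\},\qquad\text{where }\mu_i\text{ is the mean of }P_i .$$

**Algorithm 2** ($\mathrm{Sort}(U,S)$).

1. Start a learner, called the *defender*.
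2. Let $w$ be its current proposal. Compute the pieces and cores of $w$.
3. For every $i<k$, $a\in C_i$ and $a'\in C_{i+1}$, start a new learner, called the *challenger*. Until it halts, treat each of its proposals $v$ as follows.
   - If $v\cdot(a-a')\le0$, answer $a-a'$ and go on to the next proposal.
   - Otherwise let $A_0=\{x\in S\cap P_i:v\cdot x\ge v\cdot a\}$ and $A_0'=\{x\in S\cap P_{i+1}:v\cdot x\le v\cdot a'\}$. Narrow them to $A$ and $A'$ as described below.
   - If $\operatorname{med}(A)\le\operatorname{med}(A')$, answer the challenger with $\mathrm{Cut}(A',A,v)+(a-a')$.
   - If $\operatorname{med}(A)>\operatorname{med}(A')$, answer the defender with $\mathrm{Cut}(A,A',w)$ and go to step 2.
4. Return the pieces of $w$.

To *narrow* the two sets, put $\theta_w=\max_{A_0}w\cdot x$ and $\theta_v=\max_{A_0'}v\cdot x$. The *type* of $x$ is the pair of bit lengths of $|w\cdot x-\theta_w|$ and $|v\cdot x-\theta_v|$. In each of $A_0$ and $A_0'$, keep the points of a most frequent type, and then apply $\mathrm{Trim}(\cdot,\tau)$.

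**The update rule.** A *step weight* on a set $Z$ for a vector $w$ is a function that vanishes outside $Z$ and on $Z$ equals $1+2\cdot\mathbf 1\{w\cdot x\ge t\}$ or $1+2\cdot\mathbf 1\{w\cdot x\le t\}$, for some $t\in\mathbb R$. The procedure Cut is called when $w$ places $Z_-$ below $Z_+$ although $\operatorname{med}(Z_-)\ge\operatorname{med}(Z_+)$.

**Algorithm 3** ($\mathrm{Cut}(Z_-,Z_+,w)$). All sums are over $Z_-\cup Z_+$.

1. Let $c=\operatorname{med}(Z_-)$. Set $s(x)=1$ if $y(x)>c$ and $s(x)=-1$ if $y(x)<c$. If $y(x)=c$, set $s(x)=1$ on $Z_-$ and $s(x)=-1$ on $Z_+$.
2. Set $e=s+\frac\gamma2$ on $Z_-$ and $e=s-\frac\gamma2$ on $Z_+$. Call a function $\omega$ *balanced* if $\sum\omega(x)e(x)=0$.
3. Let $\Omega$ be the convex hull of all step weights for $w$ on $Z_-$ and on $Z_+$. Find a balanced $\omega_1\in\Omega$ that minimizes $\sum\omega_1(x)e(x)\,w\cdot x$. Take a basic solution, which combines at most two step weights.
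4. Let $\omega_0$ be the balanced convex combination of $\mathbf 1_{Z_-}$ and $\mathbf 1_{Z_+}$.
5. Return $g=\sum\big(\omega_1(x)+\omega_0(x)/n\big)e(x)\,x$.

If $\hat s$ is the prediction of $w$, namely $-1$ on $Z_-$ and $1$ on $Z_+$, then $e(x)x=(s-\frac\gamma2\hat s)x$. This is the update of [24] with a smaller leak.

**The inference procedure.** Put $\Sigma_i=\sum_{x,x'\in P_i}(x-x')(x-x')^\top$. Given a pivot index $p$, call $P_j$ with $j\ne p$ *regular* if
$$\Sigma_j\preceq(4R)^{-3}\sum_{i\text{ strictly between }p\text{ and }j}\Sigma_i .$$

**Algorithm 4** ($\mathrm{Infer}(P_1,\ldots,P_k,S)$).

1. Let each $P_i$ vote $\operatorname{sign}(\operatorname{med}(S\cap P_i))$.
2. If at least $k/2$ pieces vote $1$, let $p$ be the $(k_0+2)$-th smallest of their indices. Classify as $1$ all points of the regular pieces $P_j$ with $j>p$.
3. Otherwise let $p$ be the $(k_0+2)$-th largest index of a piece voting $-1$. Classify as $-1$ all points of the regular pieces $P_j$ with $j<p$.

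## 4 Performance Guarantees

To learn under a distribution, we draw a pool, run Algorithm 1, and fit a halfspace to the classified points by linear programming.

**Theorem 3 (Main result).** There is a fixed polynomial $P$ in $d$, $B$ and $\ln\frac1{\epsilon\delta(1-2\eta)}$ such that the following holds for all $\epsilon,\delta\in(0,\frac13)$. Let $D$ be any distribution that satisfies Assumption 1 with $\zeta\le(1-2\eta)\epsilon/P$, for example under bounded noise. Then with probability at least $1-\delta$, the above procedure returns a halfspace of error at most $\epsilon$, using at most
$$\frac{P}{(1-2\eta)^2}\ \text{ queries}\qquad\text{and}\qquad\frac{P}{(1-2\eta)^2\,\epsilon}\ \text{ unlabeled examples}.$$
Its running time is $\operatorname{poly}\big(d,B,\frac1\epsilon,\frac1{1-2\eta},\ln\frac1\delta\big)$.

This follows from a guarantee for worst-case pools. Both results are proved in Appendix B.

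**Theorem 4 (Classifying a pool without error).** There is a fixed polynomial $P_0$ in $d$, $B$ and $\ln\frac n\delta$ such that the following holds for every pool satisfying Assumption 1. Algorithm 1 runs in time $\operatorname{poly}(n,d,B,\ln\frac1\delta)$. With probability at least $1-\delta$, it makes at most $P_0/(1-2\eta)^2$ queries, agrees with $h^\star$ on every point that it classifies, and leaves at most
$$P_0\Big(\frac1{(1-2\eta)^2}+\frac{\zeta n}{1-2\eta}\Big)$$
points unclassified.

Appendix D defines what it means for a phase to be *good*. Given the past, each phase is good with probability at least $1-\delta/n$. The rest of the analysis is deterministic.

**Sorting step.** The following is proved in Appendix D.

**Theorem 5 (Sorting).** In a good phase, Sort returns in polynomial time. Its cores satisfy $u\cdot a\le u\cdot a'$ for all $i<k$, $a\in C_i$ and $a'\in C_{i+1}$.

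**Inference step.** The following is proved in Appendix E.

**Theorem 6 (Inference).** In a good phase, Infer classifies at least $|U|/16$ points, all of them correctly.

### 4.1 Implication for supervised learning

Theorem 3 also gives a passive learner, with sample complexity $P/((1-2\eta)^2\epsilon)$. A sample of the same order is enough to learn the whole regression function.

**Theorem 7.** Under the assumptions of Theorem 3, with a larger polynomial $P$, suppose that $m$ takes values in $[0,1]$. From $P/((1-2\eta)^2\epsilon)$ labeled examples, one can compute in polynomial time a vector $w$ and a nondecreasing function $\hat\sigma$ such that, with probability at least $1-\delta$,
$$\mathbb E\,|\hat\sigma(w\cdot x)-\sigma(u\cdot x)|\le2\epsilon .$$

### 4.2 Lower bounds

The next result shows that the dependence on $\eta$ is optimal up to logarithms, that sparsity cannot remove the dependence on $d$, and that a rating scale needs polynomially many grades. It is proved, together with Theorem 7, in Appendix C.

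**Proposition 8.** Consider learners that succeed with probability at least $3/4$.

1. For $\eta\ge\frac14$, error $\epsilon$ requires $\Omega\big(\frac1{(1-2\eta)^2}\big)$ queries and $\Omega\big(\frac1{(1-2\eta)^2\epsilon}\big)$ examples, even when $d=1$ and $\zeta=0$.
2. Error $1/d$ requires $\Omega(d)$ queries, even without noise and with $u$ being $2$-sparse.
3. Fix $\eta$ and $\nu\in(0,1)$. Suppose that a polynomial-time learner reaches error $\epsilon$ on all rating scales with $\kappa\le\epsilon/d^{1-\nu}$. Then halfspaces over $B$-bit examples with *binary* labels and $\eta$-bounded noise can be learned to any error in polynomial time, under every distribution.

There is strong evidence against the conclusion of item 3, both from LWE [9] and from statistical query lower bounds [21].

## 5 Conclusion and Discussion

Graded labels allow efficient, noise-tolerant and label-efficient learning of halfspaces under every distribution, although binary labels do not. The main quantitative question left is the degree of the polynomial $P$. In particular, the number of grades needed for constant error lies between $d^{1-o(1)}$, under the hardness assumption above, and a large polynomial in $d$ and $B$. It would also be useful to find weak conditions on the distribution that restore the attribute efficiency of [24].

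## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[2] P. Awasthi, M.-F. Balcan, N. Haghtalab, H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. COLT 2016.

[3] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[4] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

[5] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS 1997.

[6] S. Dasgupta. Analysis of a greedy active learning strategy. NeurIPS 2004.

[7] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

[8] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.

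[9] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

[10] I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. COLT 2023.

[11] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS 2021.

[12] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. COLT 2020.

[15] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.

[16] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.

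[17] S. Khan. Two-stage rank estimation of quantile index models. Journal of Econometrics, 2001.

[18] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

[19] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[20] P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[21] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.

[22] C. Wathanak In, Y. Li, W. M. Tai, X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287.

[23] C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. COLT 2021.

[24] C. Zhang, J. Shen, P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. NeurIPS 2020.

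## A Additional Related Works

Several of our tools come from earlier work.

- Cohen [5] and Chen et al. [4] build separating hyperplanes from noisy labels by rescaling examples and removing outliers. Chen et al. also do so on the region where two hypotheses disagree.
- The leaky update of [24] is a gradient of the LeakyReLU loss used in [4, 7].
- An inner search that either refutes the outer hypothesis or makes progress itself appears in [8], for well-behaved distributions.
- Centering residuals in order to remove an unknown link is the idea behind the Isotron [15].
- Classifying a constant fraction of a pool from order information, with the help of bounded bit length, is the strategy of [16].
- Lemma 15 is a version of the elliptical potential argument [1].

What we add is the certification of cores, the balanced update from medians, and the passage from cores to pieces.

Median single-index models have been studied statistically, under smoothness conditions on the design [17]. Distribution-free regression with a known link and corruptions independent of $x$ is treated in [10]. The query complexity of single-index regression with an unknown link is studied in [22].

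## B Proofs of Theorems 3 and 4

*Proof of Theorem 4.* By Theorem 6, a good phase shrinks $U$ by a factor of at most $15/16$. So there can be at most $\min(n,\lceil16\ln n\rceil)$ phases up to and including the first one that is not good. By Lemma 9 below and a union bound, all phases are good with probability at least $1-\delta$.

In that case every classification is correct, and each phase makes at most $2N$ queries. A point that is never classified was either queried or is among the fewer than $n_0$ points left at the end. The bounds follow because $N\gamma^2$ and $\gamma N/Q=3072RkJ^2\Lambda$ are both polynomial in $d$, $B$ and $\ln\frac n\delta$. The running time follows from Lemmas 1, 2 and 14. ∎

We use the following relative deviation bound [18]. Consider a class of $[0,1]$-valued functions of pseudo-dimension $V$ and $n$ independent points. With probability at least $1-\delta$, for every function in the class, each of its empirical and true means is at most twice the other plus $O\big((V\ln n+\ln\frac1\delta)/n\big)$.

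*Proof of Theorem 3.* Draw $n=\lfloor P/((1-2\eta)^2\epsilon)\rfloor$ examples. Given the unlabeled points, their grades are independent.

For fixed $x$, the function $c\mapsto\Delta_c(x)$ is nondecreasing for $c<m(x)$, zero at $m(x)$, and nonincreasing for $c>m(x)$. So each set $\{c:\Delta_c(x)>t\}$ is a union of at most two intervals. Hence $j$ pairs $(x,t)$ admit at most $8j+1$ patterns, and the class $\{\Delta_c\}$ has pseudo-dimension $O(1)$. With probability at least $1-\delta/3$, the pool therefore satisfies Assumption 1 with
$$\zeta'=2(1-2\eta)\epsilon/P+O\big(\ln(n/\delta)/n\big).$$

Run Algorithm 1 with $\zeta'$ and $\delta/3$. By Theorem 4, it classifies correctly all but a fraction $O(P_0\ln(n/\delta)\,\epsilon/P)$ of the pool. Linear programming finds a halfspace $h$ consistent with these classifications, since $h^\star$ is one. The deviation bound for the sets $\{h\ne h^\star\}$ shows that, with probability at least $1-\delta/3$, the error of $h$ is
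$$O\big((P_0+d)\ln(n/\delta)\big)\cdot\epsilon/P .$$
The first factor is polynomial in $d$, $B$, $\ln\frac1{\epsilon\delta(1-2\eta)}$ and $\ln P$. A large enough polynomial $P$ therefore makes the error at most $\epsilon$. ∎

## C Proofs of Theorem 7 and Proposition 8

*Proof of Theorem 7.* Assumption 1 is unaffected if the same constant is subtracted from $y$ and $\sigma$. For each $j=1,\ldots,\lfloor1/\epsilon\rfloor$, run Algorithm 1 on the same sample, with grades $y-j\epsilon$ and failure probability $\epsilon\delta/3$. By a union bound, all runs succeed with probability at least $1-\delta/3$.

Find by linear programming one vector $w$ and thresholds $\theta_j$ such that $\operatorname{sign}(w\cdot x-\theta_j)$ agrees with run $j$ for every $j$. This is feasible with $w=u$. As in Theorem 3, each of these halfspaces differs from $\operatorname{sign}(m(x)-j\epsilon)$ with probability at most $\epsilon$.

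Put $\hat\sigma(t)=\epsilon\,|\{j:t\ge\theta_j\}|$. Then $|\hat\sigma(w\cdot x)-m(x)|$ is at most $\epsilon$ plus $\epsilon$ times the number of halfspaces that are wrong at $x$. That number has expectation at most $1$. ∎

*Proof of Proposition 8.* For item 1, let $\sigma$ be the identity and $u\in\{\pm1\}$. Let $x=1$ with probability $2\epsilon$, and $x=y=0$ otherwise. At $x=1$, let $y=-u$ with probability $\eta$ and $y=u$ otherwise. A hypothesis of error at most $\epsilon$ determines $u$. The Kullback–Leibler divergence between the two cases is $O((1-2\eta)^2)$ per query and $O((1-2\eta)^2\epsilon)$ per example. The chain rule and Pinsker's inequality give both bounds.

For item 2, let $\mathbf e_j$ denote the coordinate vectors and let $x$ be uniform on $\{\mathbf e_j+\mathbf e_d:j<d\}$. Let $\sigma$ be the identity and $u=2\mathbf e_{j^*}-\mathbf e_d$, with $j^*$ uniformly random. Every grade is $-1$ except at the point indexed by $j^*$. Error $1/d$ requires finding $j^*$, which takes $\Omega(d)$ queries.

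For item 3, take a binary instance and append a constant coordinate, so that the dimension is $d_0$. The domain is finite, so the target is $\operatorname{sign}(u_0\cdot x)$ with $1\le|u_0\cdot x|<\Gamma$ for some $u_0$ and $\Gamma$. Map each example $(x,y)$ to $(\mathbf e_j\otimes x,\,jy)$, with $j$ uniform on $\{1,\ldots,K\}$.

Let $u=\sum_j\Gamma^j\,\mathbf e_j\otimes u_0$. Then $|u\cdot(\mathbf e_j\otimes x)|\in[\Gamma^j,\Gamma^{j+1})$. So the clean grade $j\operatorname{sign}(u_0\cdot x)$ is a nondecreasing function of $u\cdot(\mathbf e_j\otimes x)$. This is a rating scale with noise rate $\eta$, dimension $d=Kd_0$ and $\kappa\le1/K$.

For $K=\lceil(d_0/\epsilon)^{1/\nu}\rceil$ we have $\kappa\le\epsilon/d^{1-\nu}$, so the learner returns some $h$ of error at most $\epsilon$. The randomized classifier $x\mapsto h(\mathbf e_j\otimes x)$ has the same error on the binary instance. ∎

## D Analysis of Sorting: Proof of Theorem 5

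### D.1 Good phases

Fix a phase and condition on all earlier phases. Then $U$ is fixed. None of its points has been queried, so their grades are still independent with their original laws.

For $w,v\in\mathbb R^d$, a *cell* is a set $F=\{x\in P_i:w\cdot x\in I,\ v\cdot x\in I'\}$, where $P_i$ is a piece of $w$ and $I,I'$ are intervals. A function $\beta\ge0$ on $S$ is *admissible* if, for some such $w,v,F$ and for $Z=\mathrm{Trim}(S\cap F,\tau)$, one of the following holds:

- $\beta$ is the indicator of $S\cap F$ or of $Z$, and that set has at least $r$ points;
- $\beta=\omega\,|f-q|$, where $\omega$ is a step weight on $Z$ for $w$ or $v$, and $q\in f(U)$.

The phase is *good* if the following two conditions hold.

**(G1)** $|S|\le2N$, and every cell with at least $|U|/(8Rk)$ points contains at least $2J^2r$ points of $S$.

**(G2)** For every admissible $\beta$ and every grade $c$ observed on $S$,
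$$\sum_S\beta W_c\le\Big(\frac12-\frac{3\gamma}8\Big)\sum_S\beta .$$

**Lemma 9.** The phase is good with probability at least $1-\delta/n$.

The proof is in Appendix F. For the rest of this appendix, assume that the phase is good.

**Lemma 10.** If the indicator of a nonempty set $Z$ is admissible, then $\min_Zm\le\operatorname{med}(Z)\le\max_Zm$.

*Proof.* Let $c=\operatorname{med}(Z)$. At least half of $Z$ has $y\le c$, and at least half has $y\ge c$. If $m>c$ on all of $Z$, or $m<c$ on all of $Z$, then $W_c=1$ on at least half of $Z$. This contradicts (G2). ∎

### D.2 Every challenger disagrees with the defender on large sets

**Lemma 11.** For every $a\in C_i$ and $v\in\mathbb R^d$, at least $b/(4R)$ points $x\in P_i$ satisfy $v\cdot x\ge v\cdot a$.

*Proof.* Let $h(x)=v\cdot(x-\mu_i)$ and $H=\max_{P_i}|h|$. If $H=0$, all points of $P_i$ qualify. Suppose $H>0$. Since $\sum_{P_i}h=0$, inequality (1) gives $\sum_{P_i}h_+\ge Hb/(2R)$. Points with $h<H/(4R)$ contribute at most $Hb/(4R)$ to this sum, and every other point contributes at most $H$. So at least $b/(4R)$ points have $h(x)\ge H/(4R)\ge h(a)$. ∎

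Say that $w$ *separates $(Z_-,Z_+)$ with gap $G\ge0$* if
$$\min_{Z_+}w\cdot x-\max_{Z_-}w\cdot x=G\qquad\text{and}\qquad\max_{Z_+}w\cdot x-\min_{Z_-}w\cdot x\le2G .$$

**Lemma 12.** Each of the sets $A,A'$ in Sort has at least $r$ points and equals $\mathrm{Trim}(S\cap F,\tau)$ for a cell $F$. The vector $w$ separates $(A,A')$, and $v$ separates $(A',A)$ with gap at least $v\cdot(a-a')$.

*Proof.* Apply Lemma 11 to $v$ and to $-v$. Since $b/(4R)\ge|U|/(8Rk)$, condition (G1) gives $|A_0|,|A_0'|\ge2J^2r$. A most frequent type has at least $2r$ points, and trimming deletes at most $\Lambda/\tau=r$ of them. Each of $A_0,A_0'$ lies on one side of $\theta_w$ and on one side of $\theta_v$. So fixing a type restricts $w\cdot x$ and $v\cdot x$ to intervals, as required for a cell.

We have $w\cdot x\le\theta_w$ on $A$ and $w\cdot x\ge\theta_w$ on $A'$. Let $t$ and $t'$ be the least values of $|w\cdot x-\theta_w|$ on these two sets. Bit lengths agree within each set, so the greatest values are at most $2t$ and $2t'$. Thus $w$ separates $(A,A')$ with gap $t+t'$. The same argument applies to $v$. Its gap is at least $v\cdot a-v\cdot a'$ by the definition of $A_0$ and $A_0'$. ∎

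### D.3 The loser is separated from $u$

**Lemma 13.** Consider a call $g=\mathrm{Cut}(Z_-,Z_+,w)$ made by Sort, where $w$ now denotes the proposal of either learner. Let $G$ be its gap. Then:

1. $w\cdot g\le-G$;
2. $u\cdot g\ge0$, with strict inequality unless $f$ is constant on $Z_-\cup Z_+$.

*Proof.* At least half of $Z_-$ has $y\ge c$. At least half of $Z_+$ has $y\le\operatorname{med}(Z_+)\le c$. Hence $\sum_{Z_-}s\ge0\ge\sum_{Z_+}s$. As $\gamma r\ge4$, we get
$$\sum_{Z_-}e\ge2,\qquad\sum_{Z_+}e\le-2. \tag{2}$$
So $\omega_0$ exists and is positive on $Z_-\cup Z_+$. It lies in $\Omega$, so the linear program in step 3 is feasible.

*Item 1.* If $G=0$, then $w\cdot x$ is constant on $Z_-\cup Z_+$, and balance gives $w\cdot g=0$. Suppose $G>0$. By linear programming duality, there is $\theta\in\mathbb R$ such that
$$\sum\omega_1e\,(w\cdot x)=\min_{\omega\in\Omega}\sum\omega e\,(w\cdot x-\theta).$$

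Suppose first that $\theta$ is at least the midpoint of the gap. On $Z_-$, put $\psi(x)=\theta-w\cdot x$, and let $\psi_0$ be its minimum. Then $\psi_0\ge G/2$ and $\psi\le\psi_0+G\le3\psi_0$. Define $\omega=3\psi_0/\psi$ on $Z_-$ and $\omega=0$ on $Z_+$. On $Z_-$ this function is monotone in $w\cdot x$ with values in $[1,3]$. It belongs to $\Omega$, because on $Z_-$ it is the average of the step weights $1+2\cdot\mathbf 1\{\omega\ge t\}$ over $t$ uniform in $[1,3]$. By (2),
$$\sum\omega e\,(w\cdot x-\theta)=-3\psi_0\sum_{Z_-}e\le-3G .$$
If $\theta$ is below the midpoint, the same argument on $Z_+$ with $\psi=w\cdot x-\theta$ gives the same bound. Thus $\sum\omega_1e\,(w\cdot x)\le-3G$.

All values of $w\cdot x$ on $Z_-\cup Z_+$ lie within $G$ of one number. Since $\omega_0$ is balanced and $|\omega_0e|\le2$, we have $\sum\omega_0e\,(w\cdot x)\le2nG$. Hence $w\cdot g\le-3G+2G=-G$.

*Item 2.* Let $q$ be the largest value of $f$ on $\{x\in U:m(x)\le c\}$, or the smallest value of $f$ on $U$ if that set is empty. Because $\sigma$ is strictly increasing, $f(x)>q$ implies $m(x)>c$, and $f(x)<q$ implies $m(x)<c$.

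If $f(x)\ne q$ and $W_c(x)=0$, then $y(x)$ lies strictly on the correct side of $c$, and so $s(x)=\operatorname{sign}(f(x)-q)$. Therefore every $x\in Z_-\cup Z_+$ satisfies
$$e\,(f-q)\ge\big(1-2W_c-\tfrac\gamma2\big)\,|f-q| .$$
For each step weight $\omega$ on $Z_-$ or $Z_+$, the function $\omega|f-q|$ is admissible. So (G2) gives
$$\sum\omega e\,(f-q)\ge\frac\gamma4\sum\omega\,|f-q| .$$
By linearity this also holds for $\omega=\omega_1+\omega_0/n$. That function is balanced, so the left side equals $u\cdot g$. It is also positive on $Z_-\cup Z_+$, so the right side vanishes only if $f\equiv q$ there. ∎

**Lemma 14.** Every answer given by Sort is a positive multiple of an integer vector with entries of $O(B+\ln n)$ bits.

*Proof.* A phase runs only if $N\le n$, so $1/\gamma$ and $R$ are at most $n$. For each step weight $\omega$, the number $\frac2\gamma\sum\omega e$ is an integer of magnitude $O(n^2)$. Each of $\omega_0,\omega_1$ is a single step weight, or a combination of two whose coefficients are fixed by the balance equation. So its denominators are $O(n^2)$, whatever the proposal is. The denominators of $a-a'$ divide $4R|P_i||P_{i+1}|$. All entries of an answer have magnitude $O(n2^B)$. ∎

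*Proof of Theorem 5.* The defender receives an answer $g$ only when $\operatorname{med}(A)>\operatorname{med}(A')$. By Lemma 10, $f$ is then not constant on $A\cup A'$. Lemma 13 gives $u\cdot g>0\ge w\cdot g$. By Lemma 2 the defender never halts, and so it receives only polynomially many answers.

Each answer $g$ to a challenger is legal, meaning that $v\cdot g\le0$. This is immediate when $g=a-a'$. Otherwise Lemmas 12 and 13 give $v\cdot g\le-G+v\cdot(a-a')\le0$. There are at most $n^2$ challengers for each proposal of the defender, and each runs in polynomial time. Hence Sort reaches step 4 in polynomial time.

At that point every challenger for the final $w$ has halted. By Lemma 13, all answers to the challenger for $(a,a')$ satisfy $u\cdot g\ge u\cdot(a-a')$. If $u\cdot(a-a')$ were positive, this would contradict Lemma 2. Therefore $u\cdot a\le u\cdot a'$. ∎

## E Analysis of Inference: Proof of Theorem 6

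Let $\rho_i=\max_{P_i}f-\min_{P_i}f$ and $h=f-f(\mu_i)$. Then $u^\top\Sigma_iu=2|P_i|\sum_{P_i}h^2$. By flatness, $\sum_{P_i}h^2\ge(b/R)(\rho_i/2)^2$. Since $b/2\le|P_i|\le b$, we get
$$\frac{b^2\rho_i^2}{4R}\le u^\top\Sigma_iu\le b^2\rho_i^2. \tag{3}$$

Let $P_j$ be regular, and let the sums below range over $i$ strictly between $p$ and $j$. By (3), $\rho_j^2\le(4R)^{-2}\sum\rho_i^2$, and so $\rho_j\le\sum\rho_i/(4R)$.

The values of $f$ on $C_i$ span an interval of length $\rho_i/(4R)$ that contains $f(\mu_i)$. By Theorem 5, these intervals appear in increasing order and have disjoint interiors. Therefore
$$|f(\mu_j)-f(\mu_p)|\ge\sum\frac{\rho_i}{4R}\ge\rho_j .$$
It follows that for every regular piece $P_j$,
$$f\ge f(\mu_p)\ \text{ on }P_j\ \text{ if }j>p,\qquad f\le f(\mu_p)\ \text{ on }P_j\ \text{ if }j<p. \tag{4}$$

Apply Lemma 15 to the partial sums of the $\Sigma_i$, moving away from $p$ in either direction. Their traces are at most $4^{B+1}dn^2\le2^\ell$. So each side of $p$ has at most $(4R)^3\Lambda=k_0$ pieces that are not regular.

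Suppose that at least $k/2$ pieces vote $1$; the other case is symmetric. There are $k_0+1$ such pieces to the left of $p$, so one of them, say $P_i$, is regular. By (G1), $|S\cap P_i|\ge r$. By Lemma 10, $P_i$ contains a point $x$ with $m(x)\ge0$. By (4), every classified point $x'$ satisfies $f(x')\ge f(\mu_p)\ge f(x)$. Hence $h^\star(x')=1$.

There are at least $k/2-k_0-2$ pieces to the right of $p$. At least $k/2-2k_0-2\ge k/4$ of them are regular. Each has at least $b/2\ge|U|/(4k)$ points, so at least $|U|/16$ points are classified. ∎

## F Probability Tail Bounds: Proof of Lemma 9

**Counting.** A set of $M$ linear forms on $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom Mj\le(2M+1)^d$ sign patterns in $\{-,0,+\}^M$. Applied to differences of points, this shows that linear functions induce at most $n^{2d}$ weak orders on $U$.

A nonempty cell is determined by the weak orders of $w$ and $v$, the index of a piece, and an interval in each order. This gives at most $n^{4d+5}$ choices. Given $S$, each choice yields at most $2+4(n+1)n\le n^5$ admissible functions. These functions do not depend on the grades. By (1), and because $\tau r\ge1$, each of them satisfies
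$$\max\beta\le3\tau\sum\beta,\qquad\text{and hence}\qquad\sum\beta^2\le3\tau\Big(\sum\beta\Big)^2. \tag{5}$$

**The sample.** A cell with at least $|U|/(8Rk)$ points contains at least $4J^2r$ points of $S$ in expectation. By the Chernoff bound, it contains fewer than $2J^2r$ with probability at most $e^{-J^2r/2}\le e^{-\lambda}$. Likewise $\Pr(|S|>2N)\le e^{-N/3}\le e^{-\lambda}$. Outside these events, (G1) holds.

Next condition on all grades of $U$, which are independent of $S$. For each of the at most $n$ grades $c$, the sum $\sum_S\Delta_c$ has mean at most $N\zeta n/|U|\le Q/2$. Since $Q\ge6\lambda$, the Chernoff bound shows that
$$\sum_S\Delta_c\le Q \tag{6}$$
fails with probability at most $e^{-Q/6}\le e^{-\lambda}$.

**The grades.** Now condition on $S$ instead. Fix a nonzero admissible $\beta$ and a point $x_0\in S$, and condition also on $c=y(x_0)$. The variables $W_c(x)$ with $x\ne x_0$ are independent, with means at most $\eta+\Delta_c(x)$. By Hoeffding's inequality and (5), the bound
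$$\sum_{x\ne x_0}\beta W_c\le\sum_S\beta\,(\eta+\Delta_c)+\frac\gamma{16}\sum_S\beta \tag{7}$$
fails with probability at most $\exp(-\gamma^2/(384\tau))\le e^{-\lambda}$.

Suppose that (6) and (7) hold. By (5), the term at $x_0$ and the terms $\beta\Delta_c$ together contribute at most
$$3\tau(Q+1)\sum_S\beta\le6\tau Q\sum_S\beta=\frac\gamma{16}\sum_S\beta .$$
So $\sum_S\beta W_c\le(\eta+\frac\gamma8)\sum_S\beta$, which implies (G2).

The total failure probability is at most
$$\big(n^{4d+5}+1+n+n^{4d+11}\big)e^{-\lambda}\le n^{4d+13}e^{-\lambda}\le\delta/n. \qquad∎$$

## G Basic Facts about Integer Point Sets

**Lemma 15.** Let $M_0\preceq M_1\preceq\cdots\preceq M_T$ be positive semidefinite integer matrices of order at most $d+1$ and trace at most $2^\ell$. For any $\tau\in(0,1]$, at most $\Lambda/\tau$ indices $t$ satisfy $M_t-M_{t-1}\not\preceq\tau M_{t-1}$.

*Proof.* The rank increases at most $d+1$ times, and steps between zero matrices do not count. Consider a run of matrices of equal rank $j\ge1$. They have the same range.

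The product of the nonzero eigenvalues of such a matrix is the sum of its principal $j\times j$ minors. It is therefore an integer between $1$ and $2^{(d+1)\ell}$. It does not decrease along the run, and each step of the stated kind multiplies it by more than $1+\tau\ge2^\tau$. So a run has at most $(d+1)\ell/\tau$ such steps. The total is at most $(d+1)+(d+1)^2\ell/\tau\le\Lambda/\tau$. ∎

*Proof of Lemma 1.* Write $\tilde x=(x,1)$ and $M_Z=\sum_{x\in Z}\tilde x\tilde x^\top$. While some $x\in Z$ has $\tilde x\tilde x^\top\not\preceq\tau M_Z$, delete the one of least index. The final set is $\tau$-flat by definition. Each deletion satisfies $M_Z-M_{Z\setminus\{x\}}\not\preceq\tau M_{Z\setminus\{x\}}$. Lemma 15, applied to these matrices in reverse order, bounds the number of deletions by $\Lambda/\tau$. ∎
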